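# Limits of Pairwise Payments in Distributed Stochastic Gradient Descent with Strategic Agents: A Sharp Lyapunov Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Payments between neighbors have been proposed as a way to keep strategic agents truthful in distributed learning without a server. The existing analysis covers gradient amplification and noise injection. We determine how far this action space can be enlarged. Suppose that agents may also apply operators from a given positively homogeneous family, such as preconditioners or sign compression. A server can deter the family if it strictly expands some norm. We prove that, apart from the boundary case, pairwise payments can deter it if and only if it strictly expands a *quadratic* norm. Below this threshold, every pairwise rule leaves a gain from manipulation that is bounded away from zero uniformly over long horizons. For a constant stepsize, the gain grows linearly with the horizon. These bounds allow arbitrarily large payments, unlimited memory, and any connected network of at least three agents. The two expansion rates can differ by a factor of $\sqrt n$ in dimension $n$, and no more. For sign compression, payments settled within groups of $q$ agents have threshold $\Theta(\sqrt{n/q})$. Finally, pairwise payments are never exactly incentive compatible over long horizons, even against amplification alone.

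## I. Introduction

In distributed stochastic gradient descent (SGD), each agent averages its model with those of its neighbors and then takes a step along its own gradient. An agent that cares only about its own loss can gain by distorting this step. In federated learning, a server can discourage such behavior because it sees every reported gradient [2], [3].

Chen and Wang [1] proposed to replace the server by transfers between neighbors. Each transfer is computed from the parameter trajectories of the two agents concerned, so both can check it. Their agents may amplify gradients and add noise. They also suggest, in the remarks after their Theorem 2, that removing the server costs exact incentive compatibility and that stronger incentives need larger payments. No lower bound is proved there.

This raises two questions. Which other manipulations can pairwise payments deter? Is any loss relative to a server unavoidable? We answer both for the whole class of pairwise rules.

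### A. Related literature

**Payments for truthful learning.** Dorner et al. [3] study payments among competing clients. Chakarov et al. [2] deter amplification by charging for the squared norm of a reported gradient, an idea on which our mechanism builds. Implementations of Vickrey–Clarke–Groves payments appear in [4], [5]. All of these use a coordinator. The closest work to ours is [1].

**Impossibility results.** The classical conflict between efficiency, truthfulness and budget balance is quantified in [6]. Hirvonen and Ranjbaran [7] give an impossibility result for networks in which agents can lie about relayed information. Restricted misreports are the subject of partial verification [8], [9], where a center sees the whole report. Our bounds use neither budget balance nor false relaying, and they apply to action spaces that a server can handle.

**Lyapunov functions.** Common contracted norms characterize the joint spectral radius [10]. The accuracy of quadratic and polynomial substitutes, including the factors $\sqrt n$ and $\sqrt{n/q}$, is known [11]–[14]. Our contribution is to show that local payment rules, although they may be arbitrary functions, are subject to the same limitations as these substitutes. The proof borrows the differencing argument associated with the Darmois–Skitovich theorem [15] and an absorption argument from regularity theory [16].

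### B. Contributions

- We prove a lower bound for every rule whose transfers are settled within groups of $q$ agents (Theorem 2). It applies when the manipulations admit no polynomial Lyapunov function of degree at most $q$, in the sense of Definition 3.
- We give a budget-balanced mechanism (Theorem 1) that makes the resulting threshold sharp for pairs and triples (Corollary 1).
- Within the action space of [1], we prove that exact incentive compatibility is impossible and that tolerance $\epsilon$ requires payments of order at least $1/\epsilon$ (Theorem 3).
- For sign compression, we find the threshold exactly for pairs and up to constants for larger groups (Corollary 2).

**Table I.** Summary. The first two rows assume that some agent has at least $q$ neighbors.

| Payments computed by | Sufficient for deterrence | Threshold for scaled sign | Exact truthfulness against amplification |
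|---|---|---|---|
| Groups of $q=2$ or $3$ | Expanded quadratic norm (sharp) | $\sqrt n$ | Impossible |
| Groups of $q\le n$ | Expanded polynomial norm of degree $\le q$ | $\Theta(\sqrt{n/q})$ | Impossible |
| Server | Any expanded norm | At most $1$ | Possible |

Section II sets up the model, and Section III gives the mechanism. Section IV states the lower bounds, which Section V applies to sign compression. Section VI concludes. All proofs are in the Appendix.

*Notations:* The Euclidean norm is $\|\cdot\|$, and $\|g\|_Q^2=g^\top Qg$. A *form* is a homogeneous polynomial of positive degree. Agent $i$ has neighbor set $\mathcal N_i$ of size $\deg(i)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## II. Problem Formulation and Preliminaries

### A. Distributed optimization and learning

There are $N$ agents, who minimize $F=\frac1N\sum_i f_i$ over $\mathbb R^n$ by running
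$$
\theta_{i,t+1}=\sum_{j}w_{ij}\theta_{j,t}-\lambda_t m_{i,t},\qquad t=0,\dots,T. \tag{1}
$$
Here $\lambda_t=\lambda_0(t+1)^{-v}$ with $\lambda_0>0$ and $v\in[0,1)$. A truthful agent takes $m_{i,t}$ to be its stochastic gradient $g_{i,t}$ at $\theta_{i,t}$, computed from a fresh sample.

**Assumption 1.** The matrix $W=[w_{ij}]$ is symmetric, $W\mathbf 1=\mathbf 1$, and $\rho=\|W-\mathbf 1\mathbf 1^\top/N\|<1$. For $j\ne i$, we have $w_{ij}>0$ if $j\in\mathcal N_i$ and $w_{ij}=0$ otherwise.

Agent $i$ receives the reward $R_i(f_i(\theta_{i,T+1}))$, where $R_i$ is decreasing. An *instance* consists of the objectives, gradient oracles, rewards and initial points. We use the general convex class of [1], with a bound on the initial points. Fix $H,L_f,L_R>0$ and $\sigma,L_0\ge0$.

**Assumption 2.** Each $f_i$ is convex and $L_f$-Lipschitz, and $F$ has a minimizer. Stochastic gradients are unbiased, have variance at most $\sigma^2$, and are $H$-Lipschitz for each sample. Each $R_i\circ f_i$ is $L_R$-Lipschitz, and $\|\theta_{i,0}\|\le L_0$.

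### B. Motivating example

Suppose that an agent can secretly switch to the scaled sign update [17] with gain $\beta>0$:
$$
\alpha_\beta(g)=\beta\,\frac{\|g\|_1}{n}\operatorname{sign}(g),\qquad \operatorname{sign}(0)=1. \tag{2}
$$
This multiplies the $\ell_1$ norm by $\beta$. For $\beta>1$, a server can therefore respond by charging for $\|m_{i,t}\|_1$.

A pair of agents cannot compute this charge, since $m_{i,t}$ depends through (1) on all neighbors of $i$. We will see that pairs can jointly charge for any quadratic form of $m_{i,t}$. However, for $\beta<\sqrt n$, the operator (2) *reduces* the Euclidean norm of a coordinate vector. Corollary 2 shows that no other pairwise rule overcomes this difficulty.

### C. Game-theoretic framework

**Action space.** Let $\mathcal S$ be a family of maps $\alpha:\mathbb R^n\to\mathbb R^n$ with $\alpha(sg)=s\alpha(g)$ for $s>0$. At each iteration an agent may use
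$$
m_{i,t}=a\,\alpha(g_{i,t})+b\,\xi,\qquad a\ge1,\quad b\in\mathbb R,\quad \alpha\in\mathcal S\cup\{\mathrm{id}\}. \tag{3}
$$
The choice of $(a,b,\alpha)$ may depend on the history and the current sample. Given all of these, $\xi$ has mean zero. Both terms in (3) have finite second moments. The action space of [1] is the case $\mathcal S=\emptyset$.

**Payments and net utilities.** The net utility of agent $i$ is $R_i(f_i(\theta_{i,T+1}))-P_i$, where $P_i$ is its total payment. A payment rule may depend on $W$, $T$, the stepsizes, $\mathcal S$, and the constants in Assumption 2. As in [1], it does not know the objectives or rewards.

**Definition 1.** A rule is *$\epsilon$-incentive compatible* ($\epsilon$-IC) if, in every instance, no agent can raise its expected net utility by more than $\epsilon$ by deviating while the others are truthful.

**Definition 2.** A rule is *$q$-local* if
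$$
P_i=\sum_{J\ni i,\ |J|\le q}P_i^J\big((\theta_{j,t})_{j\in J,\ 0\le t\le T+1}\big),
$$
where each $P_i^J$ is Borel and bounded on bounded sets. A 2-local rule is called *pairwise*.

The mechanism of [1] is pairwise. On a triangle-free network, the two endpoint trajectories are the only ones that both ends of an edge see. A server corresponds to $q=N$.

**Expansion rates.** Define
$$
\gamma_*(\mathcal S)=\sup_{\|\cdot\|_*}\ \inf_{\alpha\in\mathcal S,\,g\ne0}\frac{\|\alpha(g)\|_*}{\|g\|_*},\qquad
\gamma_2(\mathcal S)=\sup_{Q\succ0}\ \inf_{\alpha\in\mathcal S,\,g\ne0}\frac{\|\alpha(g)\|_Q}{\|g\|_Q},
$$
where the first supremum is over all norms and $\inf\emptyset=\infty$. By John's theorem, every norm is within a factor $\sqrt n$ of a quadratic one. Hence $\gamma_2\le\gamma_*\le\sqrt n\,\gamma_2$.

## III. Payment Mechanism Design

Suppose that a norm $\|\cdot\|_*$ and a number $\gamma>1$ satisfy
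$$
\|\alpha(g)\|_*\ge\gamma\|g\|_*\qquad\text{for all }\alpha\in\mathcal S,\ g\in\mathbb R^n. \tag{4}
$$
Let $V(m)=\|m\|_*^p+\eta\|m\|^p$, where $\eta>0$ is small. Write
$$
X_{i,t}=\theta_{i,t}-\theta_{i,t+1},\qquad Y_{i,t}^j=w_{ij}(\theta_{j,t}-\theta_{i,t}).
$$
Then (1) reads $\lambda_tm_{i,t}=X_{i,t}+\sum_{j\in\mathcal N_i}Y_{i,t}^j$.

**Mechanism 1** (iteration $t$, coefficient $C_t>0$).

1. Agent $i$ is assigned the score $S_{i,t}=V\big(X_{i,t}+\sum_jY_{i,t}^j\big)-V\big(\sum_jY_{i,t}^j\big)$.
2. The score is divided into shares $S_{i,t}^j$, $j\in\mathcal N_i$. If $V$ is a polynomial, expand the score and assign each monomial to a neighbor whose $Y$ occurs in it. Monomials without any $Y$ are divided equally. If $V$ is not a polynomial, divide the whole score equally.
3. Agent $i$ transfers $C_t(S_{i,t}^j-S_{j,t}^i)$ to each neighbor $j$.

The transfers sum to zero at every iteration. If $V$ is a polynomial, each monomial of the score has degree $p$ and contains a coordinate of $X_{i,t}$. It thus involves at most $p-1$ neighbors, and the rule is $p$-local. For $V(m)=m^\top Qm$, the shares are
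$$
S_{i,t}^j=\frac{\|X_{i,t}\|_Q^2}{\deg(i)}+2X_{i,t}^\top QY_{i,t}^j .
$$

**Theorem 1 (Achievability).** Suppose that Assumptions 1–2 and (4) hold, and fix $T$.

(i) Let $p\ge2$ be even. If $p>2$, assume also that the gradient noise has $p$th moment at most $\sigma^p$ and that both terms in (3) have finite $p$th moments. For all $\epsilon,\delta>0$, the coefficients can be chosen so that Mechanism 1 is $\epsilon$-IC. Moreover, every unilateral deviation with nonnegative gain then satisfies $\mathbb E\|m_{i,t}-g_{i,t}\|\le\delta$ for all $t$.

(ii) If noise injection is excluded ($b=0$), then $p=1$ and suitable coefficients give a $0$-IC server rule.

*Proof.* See Appendix A.

The coefficients depend on $T$ and can be very large. The purpose of Theorem 1 is to show that the lower bounds below locate the threshold correctly.

**Remark 1.** We do not rely on [1, Theorem 2], whose bound $\epsilon=\mathcal O(\delta)$ does not hold as stated. That mechanism compares the squared second differences of neighbors' iterates, with coefficients $C_t\propto1/\delta$ and $v>0$. Let $T=1$. Let all agents start at zero and share an objective whose gradient is a constant $g\neq0$ on a large ball. Truthful payments vanish. An agent that uses $a=\lambda_0/\lambda_1$ at $t=1$ has zero second difference. It lowers its own loss and collects $\deg(i)C_1(\lambda_0-\lambda_1)^2\|g\|^2$, which diverges as $\delta\to0$.

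## IV. Lower Bounds and Incentive-Compatibility Analysis

Throughout this section, Assumptions 1–2 hold, $q\ge2$, and some agent has at least $q$ neighbors. For $q=2$, this covers every connected network with $N\ge3$. We treat two regimes, each with a gain scale $G$.

- **Regime (a):** any $v\in[0,1)$, any $L_0\ge0$, and $T\ge T_0$. Set $G=1$. This includes the stepsizes of [1] with all agents starting at zero.
- **Regime (b):** $v=0$, $L_0\ge\lambda_0L_f$, and $T\ge0$. Set $G=L_RL_f\lambda_0(T+1)$.

The constant $T_0$ and the constants below are independent of $T$, $\epsilon$ and the payment rule. In regime (b), the constants depend only on $W$, $q$, $n$ and $\mathcal S$. All lower bounds use exact gradients and deterministic deviations with $b=0$. They do not assume budget balance.

### A. Which manipulations can be deterred

Let $\Gamma\subset\mathbb R^n\times\mathbb R^n$ be the closure of
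$$
\{(g,a\alpha(g)):g\in\mathbb R^n,\ a\ge1,\ \alpha\in\mathcal S\cup\{\mathrm{id}\}\}.
$$
It is invariant under positive scaling. It contains every pair $(0,g)$, as the limit of $(sg,g)$ for $s\downarrow0$.

**Definition 3.** The family $\mathcal S$ is *$q$-obstructed* if there is a nonzero subspace $E\subset\mathbb R^n$ on which no nonzero nonnegative form $\psi$ of degree at most $q$ satisfies
$$
\psi(g')\ge\psi(g)\qquad\text{for all }(g,g')\in\Gamma\cap(E\times E).
$$

For $y=(y_1,\dots,y_q)\in(\mathbb R^n)^q$, put $\|y\|=\max_j\|y_j\|$. Let $y+\iota_jm$ be the result of adding $m$ to the $j$th block. The next lemma extracts a static problem from any local rule.

**Lemma 1.** Let a $q$-local rule be $\epsilon$-IC, and let $u\in\mathbb R^n$ be a unit vector. Let $M$ be the supremum of $|P_i|$ over agents and truthful runs with exact gradients. There are continuous functions $\varphi_1,\dots,\varphi_q$ on $(\mathbb R^n)^q$ such that
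$$
D_y(m)=\sum_{j=1}^q\big[\varphi_j(y+\iota_jm)-\varphi_j(y)\big] \tag{5}
$$
has the following properties for $\|y\|\le1$:

(i) $D_y(g')\ge D_y(g)-\epsilon$ for $(g,g')\in\Gamma$ with $\|g\|,\|g'\|\le1$;

(ii) $D_y(su)\ge c_0Gs-\epsilon$ for $0\le s\le1$, where $c_0>0$ is a constant;

(iii) $|D_y(m)|\le2M$ for $\|m\|\le1$.

*Proof.* See Appendix C.

Here $m$ is an agent's rescaled report, $y$ describes displacements of $q$ neighbors, and $D_y(m)$ is an averaged charge for reporting $m$ instead of zero. Each group misses one of these neighbors. It cannot distinguish a change of report from a displacement of that neighbor, which explains the structure (5).

**Theorem 2 (Lower bound).** If $\mathcal S$ is $q$-obstructed, then every $q$-local $\epsilon$-IC rule has
$$
\epsilon\ge cG .
$$

*Proof.* See Appendix D.

The constant does not depend on the size of the payments. The proof shows that an averaged charge is close to a polynomial of degree $q$ at small scales. The obstruction forces this polynomial to be nearly zero, and (5) carries that conclusion back to large scales. The charge is then too flat to deter even plain amplification.

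**Corollary 1 (Sharp threshold).** Let $q\in\{2,3\}$.

(i) If $\gamma_2(\mathcal S)>1$, then for every $T$ and $\epsilon>0$ there is a budget-balanced pairwise $\epsilon$-IC rule.

(ii) If $\gamma_2(\mathcal S)<1$, then every $q$-local $\epsilon$-IC rule has $\epsilon\ge cG$.

*Proof.* See Appendix E.

For a finite family of invertible matrices, $\gamma_2>1$ says that the linear matrix inequalities $Q\succ0$ and $A^\top QA\succ Q$ for $A\in\mathcal S$ are feasible. Thus pairwise deterrence is governed by a common quadratic Lyapunov function for the inverse matrices. For a server, it suffices that the inverses have joint spectral radius below one, since this radius equals $1/\gamma_*$ [10].

**Remark 2.** The order of $G$ in regime (b) is that of having no payments at all. With exact gradients and $\lambda_0H\le1-\rho$, the truthful iteration is a unit gradient step on a convex 2-smooth function, so it is nonexpansive. Without payments, reports of norm at most $L_f$ therefore gain at most $2G$. The deviations in our proof obey this norm bound.

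### B. Exact incentive compatibility and payment size

The next result needs no obstruction, so it applies to the action space of [1].

**Theorem 3.** For every $\mathcal S$, including $\mathcal S=\emptyset$, every $q$-local $\epsilon$-IC rule satisfies
$$
\epsilon\,(M+G)\ge cG^2 ,
$$
with $M$ as in Lemma 1. In particular, no $q$-local rule is $0$-IC.

*Proof.* See Appendix F.

Together with Theorem 1(ii), this proves a separation between pairwise and server-based payments against amplification. It also shows that no local rule can have payments of order $o(1/\epsilon)$ as $\epsilon\to0$.

## V. Application to Sign Compression

**Corollary 2.** Let $\mathcal S=\{\alpha_\beta\}$, in the setting of Section IV.

(i) We have $\gamma_*=\beta$ and $\gamma_2=\beta/\sqrt n$. Hence pairwise rules attain every $\epsilon>0$ if $\beta>\sqrt n$, and have $\epsilon\ge cG$ if $\beta<\sqrt n$. A server attains every $\epsilon>0$ if $\beta>1$.

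(ii) Let $2\le q\le n$. If $\beta<\sqrt{n/(eq)}$, then every $q$-local $\epsilon$-IC rule has $\epsilon\ge cG$. If $\beta>e\sqrt{n/(q-1)}$, then $q$-local rules attain every $\epsilon>0$, under the moment conditions of Theorem 1 with $p=2\lfloor q/2\rfloor$.

*Proof.* See Appendix G.

Sign compression thus attains the largest possible ratio $\gamma_*/\gamma_2$. For a fixed gain $\beta>1$, deterrence requires groups of size $\Omega(n)$, or groups as large as the largest closed neighborhood.

## VI. Conclusion

Pairwise payments deter a family of gradient manipulations when it strictly expands a quadratic norm, and they fail when its best quadratic expansion rate is below one. Larger payments and longer memory do not move this threshold. Larger groups do, through polynomial Lyapunov functions of higher degree.

We do not settle the boundary case $\gamma_2=1$, and for $q\ge4$ our necessary and sufficient conditions differ in general. The lower bounds use the general convex class and rewards whose scale is private. For diminishing stepsizes, we prove a constant lower bound and leave open whether the gain must grow with $T$.

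## Appendix

### A. Proof of Theorem 1

We first show that, for small $\eta$, every action in (3) satisfies
$$
\mathbb E[V(m)-V(g)]\ge c\,\mathbb E\|m-g\|^p. \tag{6}
$$
Let $g'=a\alpha(g)$. If $\alpha=\mathrm{id}$, then
$$
V(g')-V(g)=(a^p-1)V(g)\ge\eta\|g'-g\|^p.
$$
Otherwise, (4) gives
$$
V(g')-V(g)\ge(1-\gamma^{-p})\|g'\|_*^p-\eta\|g\|^p .
$$
Both $\|g\|$ and $\|g'-g\|$ are at most $C\|g'\|_*$. For small $\eta$, the right side is therefore at least $c\|g'-g\|^p$. This proves (6) when $b=0$, including for $p=1$.

For $p\ge2$, apply Jensen's inequality to $\|\cdot\|_*^p$ and use the uniform convexity inequality
$$
\|g'+z\|^p\ge\|g'\|^p+p\|g'\|^{p-2}\langle g',z\rangle+c_p\|z\|^p .
$$
These give $\mathbb E[V(g'+b\xi)-V(g')]\ge\eta c_p\mathbb E\|b\xi\|^p$. The triangle inequality now yields (6).

Couple a truthful run and a run in which agent $i$ deviates by using the same samples. Mark the second run by primes, and put $d_t=\|m'_{i,t}-g'_{i,t}\|_{L^p}$. Let $z_t$ collect all parameters and true stochastic gradients at time $t$. Below, $K$ denotes constants that may depend on $T$ but not on the instance, the deviation or the coefficients. By (1) and Assumption 2,
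$$
\|z_t\|_{L^p}\le K,\qquad \|z_t'-z_t\|_{L^p}\le K\sum_{s<t}d_s . \tag{7}
$$
Likewise, the expected reward increases by at most $K\sum_td_t$.

The shares that agent $i$ receives at time $t$ do not depend on $m'_{i,t}$. Its payment at that time is therefore
$$
C_t\big[\lambda_t^p\big(V(m'_{i,t})-V(g'_{i,t})\big)+\Pi_t(z_t')\big],
$$
where $C_t\Pi_t(z)$ is the payment for a truthful step from $z$. The function $\Pi_t$ is a linear combination of forms of degree $p$ and compositions of $V$ with linear maps. Hence
$$
|\Pi_t(z')-\Pi_t(z)|\le K\|z'-z\|(\|z\|+\|z'\|)^{p-1}.
$$
By Hölder's inequality, (6) and (7), the gain from deviating is at most
$$
\sum_{t=0}^T\Big[K\Big(1+\sum_{s>t}C_s\Big)(d_t+d_t^p)-cC_t\lambda_t^pd_t^p\Big].
$$

Choose $C_T,C_{T-1},\dots,C_0$ in this order. For $p\ge2$, take $C_t$ so large that the $t$th summand is at most $\epsilon/(T+1)$ for all $d_t\ge0$, and is below $-\epsilon$ for $d_t\ge\delta$. This proves (i). For $p=1$, a large $C_t$ makes the summand nonpositive, which proves (ii). ∎

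### B. Auxiliary lemmas

Let $E$ be a Euclidean space, and let $D$ have the form (5) with continuous $\varphi_j$ on $E^q$. Let $B(y,r)$ be the closed ball in $E^q$, and write $\operatorname{avg}$ for the Lebesgue average. Define
$$
Z(y,r)=\sup_{\|m\|\le r}\ \operatorname*{avg}_{z\in B(y,r)}|D_z(m)| .
$$
Fix a smooth probability density $\omega$ that is supported in $B(0,2)$ and positive on $B(0,1)$. Set
$$
\Phi_{y,r}(m)=\int\omega(z)\,D_{y+rz}(rm)\,dz .
$$
In this subsection, constants depend only on $q$ and $\dim E$.

**Lemma 2.** The function $\Phi_{y,r}$ is smooth. On the unit ball, its derivatives of order at most $q+1$ are bounded by $CZ(y,(q+2)r)$.

*Proof.* By translation and scaling, take $y=0$ and $r=1$. Put $\iota_0=0$. For $h_0,\dots,h_q\in E$, consider the commuting shifts
$$
(z,m)\mapsto(z-\iota_jh_j,\ m+h_j),\qquad j=0,\dots,q.
$$
Shift $j\ge1$ leaves $\varphi_j(z+\iota_jm)$ unchanged, and shift $0$ leaves $\sum_j\varphi_j(z)$ unchanged. The product of the $q+1$ corresponding difference operators thus annihilates $D$. Expanding this product gives
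$$
D_z(m)=\sum_{\emptyset\ne S\subset\{0,\dots,q\}}(-1)^{|S|+1}D_{z-\sum_{j\in S}\iota_jh_j}\Big(m+\sum_{j\in S}h_j\Big).
$$

Integrate against $\omega(z)\prod_j\chi(h_j)$, where $\chi$ is a smooth probability density supported in the unit ball of $E$. In the term indexed by $S$, choose $j\in S$ and substitute $h_j'=h_j+m$ and $z'=z+\iota_jm$. Now $m$ occurs only in the smooth factor $\omega(z'-\iota_jm)\chi(h_j'-m)$, so we may differentiate under the integral.

After undoing the substitution, each derivative is an integral against a bounded weight supported on $\|z\|\le2$ and $\|h_j\|\le1$. For $\|m\|\le1$, the subscript of $D$ lies in $B(0,3)$ and its argument has norm at most $q+2$. Integrating first in $z$ gives the bound $CZ(0,q+2)$. ∎

**Lemma 3.** For every integer $K\ge q$,
$$
Z(y,r)\le CK^q\sup_{\|m\|\le qr/K}\ \operatorname*{avg}_{z\in B(y,2r)}|D_z(m)| .
$$

*Proof.* Fix $\|m\|\le r$ and put $h=m/K$. Let $\tau_j$ translate functions on $E^q$ by $\iota_jh$, and let $\tau_0=1$. As functions of the subscript,
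$$
D(lh)=\sum_{j=1}^q(\tau_j^l-1)\varphi_j,\qquad l=0,1,\dots
$$
Let $\mathcal H_d$ denote the sum of all monomials of degree $d$ in its arguments. Newton's interpolation polynomial for $X^K$ at the nodes $\tau_0,\dots,\tau_q$ is
$$
\sum_{k=0}^q\mathcal H_{K-k}(\tau_0,\dots,\tau_k)\prod_{l<k}(X-\tau_l)=:\sum_{l=0}^qA_l(\tau)X^l .
$$
The identities $\sum_lA_l(\tau)\tau_j^l=\tau_j^K$ for $j=0,\dots,q$ are polynomial identities, so they hold for commuting operators. Consequently,
$$
D(m)=\sum_{l=0}^qA_l(\tau)D(lh).
$$
The absolute coefficients of all the $A_l$ sum to at most $\sum_{k\le q}\binom Kk2^k\le CK^q$. Each monomial has degree at most $K$, so it translates by at most $r$. Taking absolute values and averaging over $B(y,r)$ proves the claim. ∎

### C. Proof of Lemma 1

Relabel the agents so that $1,\dots,q$ are neighbors of agent $i$. For $\|y\|,\|m\|\le2$ and a small $\eta>0$, put
$$
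x=m+\sum_{j=1}^qy_j,\qquad
\Delta_l=\begin{cases}-\eta y_l/w_{il},&l\le q,\\0,&l>q.\end{cases}
$$
Then $\Delta_i=0$ and $(W\Delta)_i=-\eta\sum_jy_j$. We construct instances $I(y,m)$ with exact gradients and truthful trajectories $\Theta(y,m)$ that have three properties.

- **(P1)** The trajectory of agent $l$ is an affine function of $(x,y_l)$ if $l\le q$, and of $x$ alone otherwise.
- **(P2)** If $g'=a\alpha(g)$ and $\|g\|,\|g'\|\le2$, then agent $i$ can produce $\Theta(y,g')$ by deviating in $I(y,g)$.
- **(P3)** If $g=s'u$ and $g'=su$ with $0<s'<s\le1$, this deviation raises an admissible reward by at least $c_0G(s-s')$.

The objectives below are convex, $L_f/4$-Lipschitz and $H/2$-smooth. To ensure that $F$ has a minimizer, take a ball containing all the trajectories. Add to each $f_l$, $l\ne i$, an $H/2$-smooth Moreau envelope of $L_f/2$ times the distance to this ball. No trajectory changes, and $F$ becomes coercive because $(N-1)/2>N/4$ for $N\ge3$.

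*Construction in regime (b).* Start at $\theta_{l,0}=\lambda_0\Delta_l$. Give agent $i$ the linear objective with gradient $\eta m$. Give each $l\ne i$ the linear objective with gradient $(W\Delta)_l-\Delta_l$. All required bounds hold with $\eta=cL_f$, where $c$ depends only on $W$. By induction in (1),
$$
\theta_{l,t}=\lambda_0\Delta_l-\eta\lambda_0\sum_{k<t}(W^k)_{li}\,x .
$$
This is (P1). Applying $a\alpha$ at every iteration gives (P2).

For (P3), take $R_i(z)=-L_Rz/(\eta s')$, so that $R_i\circ f_i$ is $L_R$-Lipschitz. The reward increases by
$$
L_R\eta\lambda_0(s-s')\sum_{k=0}^T(W^k)_{ii}\ \ge\ L_R\eta\lambda_0(s-s')\frac{T+1}{N}.
$$
The inequality follows from the spectral decomposition of $W$, since $\sum_{k=0}^T\pi^k\ge0$ for $\pi\in[-1,1]$.

*Construction in regime (a).* The other agents will pull agent $i$ past its own minimizer at a fixed time $t_0$. We perturb the run at that time.

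*Step 1: A reference run.* Let $L=L_f/8$ and $k_t=\max\{-2,\min\{1,t-t_0\}\}$. Start all agents at zero and prescribe the gradients $(\nu k_t-L\mathbb 1_{l\ne i})u$, with $\nu\ge0$. The iterates are $\vartheta_{l,t}u$, where
$$
\vartheta_{t+1}-\vartheta_t=L\Big[\lambda_0W^t+\sum_{s=1}^t(\lambda_s-\lambda_{s-1})W^{t-s}\Big](\mathbf 1-\mathbf e_i)-\lambda_t\nu k_t\mathbf 1 .
$$
Since $\|W^k-\mathbf 1\mathbf 1^\top/N\|\le\rho^k$, the bracket equals $\lambda_t\mathbf 1\mathbf 1^\top/N+o(\lambda_t)$.

For $\nu=0$, all increments are therefore at least $L\lambda_t/2$ from some time $t_1$ on, and $\vartheta_{l,t}\to\infty$. Fix $t_0\ge t_1+2$ so that, for every $l$, the value $\vartheta_{l,t_0-1}$ exceeds all earlier values. For $\nu\le L/4$, the increments from $t_1$ on remain at least $L\lambda_t/4$. Hence there is $r>0$ such that, for all small $\nu$ and every $l$, the four sets
$$
\{\vartheta_{l,t}:k_t=k\},\qquad k=-2,-1,0,1,
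$$
lie in increasing order and are separated by gaps of length at least $6r$.

*Step 2: Affine pieces.* Fix a small $\nu>0$. Choose affine functions $\ell_{l,k}$ with gradients $(\nu k-L\mathbb 1_{l\ne i})u$, such that consecutive ones agree where $\langle u,\theta\rangle$ is the midpoint of the corresponding gap. For all $t\ge0$, all $k\ne k_t$, and all $\theta$ within $2r$ of $\vartheta_{l,t}u$,
$$
\ell_{l,k_t}(\theta)-\ell_{l,k}(\theta)\ge c(1+\|\theta\|). \tag{8}
$$
Indeed, the left side is at least $\nu$ times the distance from $\langle u,\theta\rangle$ to the nearest midpoint. This distance is at least $r$ and grows linearly along the unbounded fourth set.

*Step 3: The perturbation.* Keep the constant terms of the pieces and change their gradients as follows:

- add $-(\lambda_{t_0}/\lambda_{t_0-1})\Delta_l$ to the gradient of $\ell_{l,-1}$;
- add $(W\Delta)_l$ to the gradient of $\ell_{l,0}$ for $l\ne i$;
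- add $\eta m$ to the gradient of $\ell_{i,0}$, which was zero.

If piece $k_t$ is used at time $t$, then (1) shows that the reference iterate of agent $l$ is displaced by
$$
\begin{cases}0,&t<t_0,\\ \lambda_{t_0}\Delta_l,&t=t_0,\\ -\eta\lambda_{t_0}(W^{t-t_0-1})_{li}\,x,&t>t_0.\end{cases} \tag{9}
$$
Take $\eta$ small, independently of $T$. Then all displacements are at most $r$. By (8), the perturbed piece $k_t$ also remains the largest within $2r$ of $\vartheta_{l,t}u$.

Let $f_l$ be the maximum of its four perturbed pieces, convolved with a smooth probability density of radius $r$. Within $r$ of $\vartheta_{l,t}u$, its gradient is that of piece $k_t$. The gradients of the pieces differ by at most $3\nu+C\eta$, so $\nabla f_l$ has Lipschitz constant at most $C(\nu+\eta)/r$. Choosing first $\nu$ and then $\eta$ small makes $f_l$ both $H/2$-smooth and $L_f/4$-Lipschitz.

Now (9) gives (P1). Applying $a\alpha$ at time $t_0$ only gives (P2). Choose $T_0\ge t_0$ so that $(W^{T-t_0})_{ii}\ge1/(2N)$ for $T\ge T_0$. Near the final iterate, $f_i$ has gradient $\nu u$. With $R_i(z)=-L_Rz/L_f$, the reward therefore increases by at least
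$$
\frac{L_R\nu\eta\lambda_{t_0}}{2NL_f}(s-s'),
$$
which is (P3).

*Conclusion in both regimes.* Let $P_y(m)$ be the payment of agent $i$ on $\Theta(y,m)$. A group of at most $q$ agents that contains $i$ omits some $j\le q$. By (P1), its trajectories are determined by $x$ and $(y_l)_{l\ne j}$, and hence by $y+\iota_jm$. Extending the affine trajectories to all $(y,m)$, we obtain
$$
P_y(m)=\sum_{j=1}^q\tilde\varphi_j(y+\iota_jm)
$$
with Borel, locally bounded functions $\tilde\varphi_j$.

Apply incentive compatibility to the deviation in (P2), with $R_i(z)=-\kappa z$, and let $\kappa\downarrow0$. This gives $P_y(g')\ge P_y(g)-\epsilon$. Similarly, (P3) gives
$$
P_y(su)-P_y(s'u)\ge c_0G(s-s')-\epsilon .
$$
Also $|P_y(m)|\le M$ for $\|y\|,\|m\|\le2$, because $\Theta(y,m)$ is then a truthful run.

Let $\varphi_j$ be the convolution of $\tilde\varphi_j$ with one smooth probability density supported in the unit ball. This averages the three inequalities over $y$, so they remain valid for $\|y\|\le1$. The averaged payment is continuous in $m$. We may therefore pass to the closure $\Gamma$ and let $s'\downarrow0$, which proves (i)–(iii). ∎

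### D. Proof of Theorem 2

Let $E$ be the subspace in Definition 3. Apply Lemma 1 with $u\in E$, and restrict $D$ to $y\in E^q$ and $m\in E$. Let $\Gamma_1$ be the compact set of pairs in $\Gamma\cap(E\times E)$ with both norms at most one. Since $(0,m)\in\Gamma$ and $D_y(0)=0$, Lemma 1(i) gives
$$
D_y(m)\ge-\epsilon\qquad(\|y\|,\|m\|\le1). \tag{10}
$$

*Step 1: Polynomials.* Every polynomial $\psi$ on $E$ of degree at most $q$ with $\psi(0)=0$ satisfies
$$
\max_{\|m\|\le1}|\psi(m)|\le C\max_{(g,g')\in\Gamma_1}\big[\psi(g)-\psi(g')\big]. \tag{11}
$$
To see this, note that the maximum on the right is nonnegative, continuous and positively homogeneous in $\psi$. Suppose it vanishes for some $\psi\ne0$. Scale the pairs toward zero. The lowest-degree nonzero homogeneous part $\psi_0$ of $\psi$ then satisfies $\psi_0(g')\ge\psi_0(g)$ on $\Gamma\cap(E\times E)$. Taking $g=0$ shows that $\psi_0\ge0$, contrary to Definition 3. Compactness of the unit sphere in the space of these polynomials proves (11).

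*Step 2: Decay at small scales.* Call $(y,r)$ *admissible* if $\|y\|+4r\le1$. Let $Z^*$ be the supremum of $Z(y,r)$ over admissible pairs. It is finite because $D$ is continuous.

Suppose that $(y,(q+2)r)$ is admissible and $0<s\le1$. Let $\psi$ be the Taylor polynomial of degree $q$ at zero of $m\mapsto\Phi_{y,r}(sm)$. By Lemma 2, the error on the unit ball is at most $Cs^{q+1}Z^*$. Averaging Lemma 1(i) then gives
$$
\psi(g)-\psi(g')\le\epsilon+Cs^{q+1}Z^*\qquad\text{on }\Gamma_1 .
$$
By (11), $|\Phi_{y,r}(sm)|\le C(\epsilon+s^{q+1}Z^*)$ for $\|m\|\le1$. By (10), $|D|\le D+2\epsilon$. Since $\omega$ is bounded below on $B(0,1)$, it follows that
$$
\sup_{\|m\|\le sr}\ \operatorname*{avg}_{z\in B(y,r)}|D_z(m)|\le C(\epsilon+s^{q+1}Z^*). \tag{12}
$$

*Step 3: Absorption.* Let $(y,r)$ be admissible, and put $r'=r/(2q+4)$. Cover $B(y,2r)$ by a bounded number of balls $B(y',r')$ with centers in $B(y,2r)$. Each pair $(y',(q+2)r')$ is admissible, because
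$$
\|y'\|+4(q+2)r'\le\|y\|+2r+2r\le1.
$$
For an integer $K\ge2q(q+2)$, apply (12) on these balls with $s=2q(q+2)/K$, so that $sr'=qr/K$. Lemma 3 gives
$$
Z(y,r)\le CK^q\big(\epsilon+K^{-q-1}Z^*\big).
$$
Taking the supremum over admissible pairs yields $Z^*\le CK^q\epsilon+CZ^*/K$. The constant $C$ depends only on $q$, $E$ and $\Gamma$. Fixing $K\ge2C$ as well, we obtain $Z^*\le C'\epsilon$.

Finally, $(0,1/4)$ is admissible. Lemma 1(ii) gives
$$
c_0G/4-\epsilon\le Z(0,1/4)\le C'\epsilon,
$$
which proves the theorem. ∎

### E. Proof of Corollary 1

Part (i) is Theorem 1(i) with a quadratic norm and $p=2$.

For (ii), fix $\gamma\in(\gamma_2,1)$. Let $\mathcal K$ be the convex hull of the matrices $\gamma^2gg^\top-g'g'^\top$, over $(g,g')\in\Gamma$ with $\|g\|^2+\|g'\|^2=1$. This set is compact. By the definition of $\gamma_2$, we have $\max_{X\in\mathcal K}\operatorname{tr}(QX)\ge0$ for every $Q\succ0$. By continuity, the same holds for $Q\succeq0$. The minimax theorem, applied over the positive semidefinite matrices of trace one, gives a positive semidefinite element of $\mathcal K$. Thus
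$$
\sum_kc_kg_k'g_k'^\top\preceq\gamma^2\sum_kc_kg_kg_k^\top \tag{13}
$$
for finitely many nonzero pairs $(g_k,g_k')\in\Gamma$ and weights $c_k>0$.

Let $E$ be the span of the $g_k$. By (13), it contains every $g_k'$, so $E\ne\{0\}$. A nonzero nonnegative form $\psi$ on $E$ of degree at most three is quadratic. If $\psi(g_k')\ge\psi(g_k)$ for all $k$, then (13) gives
$$
\sum_kc_k\psi(g_k)\le\gamma^2\sum_kc_k\psi(g_k).
$$
Hence $\psi(g_k)=0$ for all $k$. A positive semidefinite form that vanishes on a spanning set is zero. So $\mathcal S$ is both 3-obstructed and 2-obstructed, and Theorem 2 applies. ∎

### F. Proof of Theorem 3

Truthful runs with exact gradients form a bounded set, so $M<\infty$. Apply Lemma 1 with any unit vector $u$. Let $E=\mathbb R^n$, $r=1/(q+2)$ and $\Phi=\Phi_{0,r}$.

By Lemmas 1(iii) and 2, the Hessian of $\Phi$ is bounded by $CM$ on the unit ball. Also $\Phi(0)=0$. Lemma 1(i)–(ii) gives $\Phi(-su)\ge-\epsilon$ and $\Phi(su)\ge c_0rGs-\epsilon$. Therefore
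$$
c_0rGs-2\epsilon\le\Phi(su)+\Phi(-su)\le CMs^2\qquad(0\le s\le1).
$$
We may assume $C\ge c_0r$. Choosing $s=c_0rG/(2C(M+G))$ gives $\epsilon\ge c_0rGs/4=cG^2/(M+G)$. ∎

### G. Proof of Corollary 2

Let $z$ be uniform on $\{\pm1\}^n$. By taking limits from the open orthant, $\Gamma$ contains $(g,\beta\|g\|_1z/n)$ whenever $g$ lies in the closed orthant of $z$.

(i) The $\ell_1$ norm gives $\gamma_*\ge\beta$, and $\alpha_\beta(\mathbf 1)=\beta\mathbf 1$ gives equality. The Euclidean norm gives $\gamma_2\ge\beta/\sqrt n$.

Conversely, suppose that $\|\alpha_\beta(g)\|_Q\ge\gamma\|g\|_Q$ for all $g$. Letting $g$ tend to $z_k\mathbf e_k$ within the orthant of $z$ gives $\beta^2z^\top Qz/n^2\ge\gamma^2Q_{kk}$. Averaging over $z$ and $k$ yields $\gamma^2\le\beta^2/n$. The remaining claims follow from Corollary 1 and Theorem 1.

(ii) Suppose that $eq\beta^2<n$. Let $\psi\ge0$ be a form of degree $2d\le q$ with $\psi(g')\ge\psi(g)$ on $\Gamma$. Let $A(s)$ be the average of $\psi$ over the vectors in $\{0,\pm1\}^n$ with exactly $s$ nonzero entries.

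Monomials with an odd exponent average to zero. Every other monomial involves $k\le d$ variables and averages to $\binom sk/\binom nk$. So $A$ is a polynomial of degree at most $d$. Filling the zero entries with random signs gives
$$
0\le A(s)\le(\beta s/n)^{2d}A(n),\qquad s=0,\dots,n.
$$
By Newton's forward difference formula,
$$
A(n)\le\sum_{k=0}^d\binom nk2^k\max_{s\in\{0,\dots,d\}}A(s)
\le\Big(\frac{2en}{d}\Big)^d\Big(\frac{\beta d}{n}\Big)^{2d}A(n)
=\Big(\frac{2ed\beta^2}{n}\Big)^dA(n).
$$
The last factor is below one, so $A(n)=0$. Thus $\psi$ vanishes at every sign vector. Since $\psi(g)\le\psi(\beta\|g\|_1z/n)$ on the orthant of $z$, it vanishes everywhere. Hence $\mathcal S$ is $q$-obstructed, and Theorem 2 applies.

For the upper bound, let $d=\lfloor q/2\rfloor$ and $\|m\|_*=(\mathbb E\langle z,m\rangle^{2d})^{1/(2d)}$. This is a norm whose $2d$th power is a polynomial, and $\|m\|_*\le\|m\|_1$. Keeping only the terms in which $d$ distinct indices each occur twice gives
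$$
\|\mathbf 1\|_*^{2d}\ge\binom nd\frac{(2d)!}{2^d}\ge\Big(\frac{2nd}{e^2}\Big)^d .
$$
All sign vectors have the same norm, so
$$
\|\alpha_\beta(g)\|_*\ge\frac\beta e\sqrt{\frac{2d}{n}}\,\|g\|_*\ge\frac\beta e\sqrt{\frac{q-1}{n}}\,\|g\|_* .
$$
For $\beta>e\sqrt{n/(q-1)}$, condition (4) holds, and Theorem 1(i) with $p=2d$ completes the proof. ∎
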